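\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\D}{\mathfrak{D}}
\newcommand{\Dh}{\widehat{\mathfrak{D}}}
\newcommand{\Rel}{\mathscr{R}}
\newcommand{\Lift}{\mathscr{L}}
\newcommand{\Crho}{\tilde{\mathbf{C}}_{\rho}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\ul}{\underline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
In this note, we give a short proof of the controller refinement theorems of
Zhong, Lavaei, Zamani, and Caccamo for discrete-time stochastic games with
finite-horizon properties given by deterministic finite automata. The
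hypotheses are theirs: the game is linked to a finite abstraction by an
$(\epsilon,\delta)$-approximate probabilistic relation, and the relation
survives each step with probability at least $1-\delta$ conditionally on the
next abstract state. We multiply the abstract value function by the indicator
of the relation and stop when the outcome is decided. The result is a
submartingale under every strategy of the adversary. One telescoping sum then
gives both the lower bound on the probability of satisfaction and the upper
bound on the probability of violation. The proof needs no auxiliary game, no
value function over the original state set, and no reduction to Markov or
worst-case adversaries.
\end{abstract}

\title[Controller Refinement for Stochastic Games: A Short Proof]
{Automata-based Controller Refinement for Stochastic Games:\\
A Short Proof via a Stopped Submartingale}
\author{Claude}
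\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{sec:intro}

{\bf Motivation.}
A controller computed on a finite abstraction is useful only if its guarantee
remains valid on the original system. For stochastic games and properties given
by deterministic finite automata (DFA), this is the content of the two main
results of Zhong, Lavaei, Zamani, and
Caccamo~\cite[Theorems~5.4 and~5.10]{ZLZC}.\footnote{Statements of cited papers
are numbered as in their arXiv versions.} They show that two Bellman recursions
on the abstraction bound the probabilities of satisfaction and of violation in
the original game, whatever the adversary does. Their proof passes through a
coupled game, its product with the DFA, and five lemmas. Our aim is to obtain
the same theorems directly from the closed loop.

{\bf Related Works.}
Haesaert, Soudjani, and Abate~\cite{HSA} introduced
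$(\epsilon,\delta)$-approximate relations for general Markov decision processes,
together with the refinement of controllers through a lifting. Haesaert and
Soudjani~\cite{HS} built robust Bellman operators on these relations. They work
on the product of a coupled model with the DFA and transfer strategies back in
two stages~\cite[Propositions~1 and~2]{HS}. The proof in~\cite{ZLZC} extends this
route to games, and it is the only proof of the two theorems that we know of.
An adversary-free counterpart appears in~\cite{Safevisor}, and the violation
bound is applied in~\cite{Sandbox}. Badings and Abate~\cite{BA} give a brief
refinement argument for games, but for exact single-valued relations, identical
labels, and Markov adversaries, so it does not cover the present setting.

Bounding the payoff of all strategies at once by a one-step inequality is a
classical method, found in gambling theory~\cite{DS} and stochastic
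stability~\cite{Kushner}, and it underlies barrier certificates~\cite{PJP}.
Such certificates have been connected with dynamic programming and finite
abstractions in~\cite{LL}, and with value functions for almost-sure
$\omega$-regular properties in~\cite{ACGMR}. We claim no novelty for this method.
The estimate behind our one-step inequality is also not new, since it occurs
inside the inductions of~\cite[Lemmas~B.2 and~B.7]{ZLZC}. What we add is a
process on the actual play for which that estimate alone proves the theorems.

{\bf Contributions.}
We keep the setting of~\cite{ZLZC}: a finite horizon, a finite abstraction, and
its standing assumption on the lifting (Assumption~\ref{asp} below). The
controller and the bounds are also unchanged.
\begin{enumerate}[(i)]
\item We prove both theorems by one argument of less than a page
(cf.\ Appendix~\ref{app}). It uses no lemma of~\cite{ZLZC} and no result from
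dynamic programming or game theory.
\item The argument treats randomized, history-dependent adversaries directly,
even those that read the controller's memory. It does not need a worst-case
adversary, and there may be none (cf.\ Section~\ref{sec:example}).
\end{enumerate}
The construction of abstractions and relations for particular
dynamics~\cite[Section~4]{ZLZC} is a separate matter, which we do not address.

{\bf Organization.}
Sections~\ref{sec:problem} and~\ref{sec:relation} recall the games, the
properties, and the relations. Section~\ref{sec:synthesis} explains the idea and
states the theorems. Section~\ref{sec:case} examines an example and compares the
two proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries and Notations}
We write $\one_S$ for the indicator of a set $S$ and $\lVert\cdot\rVert$ for the
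Euclidean norm. Sets, maps, and kernels are Borel, except that strategies may be
universally measurable. All $\sigma$-algebras on the sample space are completed.
For $[0,1]$-valued functions, a minimum over the empty set is $1$ and a maximum
over the empty set is $0$.

Two textbook facts are needed to define the closed loop. First, a finite
sequence of universally measurable stochastic kernels on Borel spaces, each
giving the law of one variable given all earlier ones, determines a unique joint
law~\cite[Proposition~7.45]{BS}. Second, a Borel stochastic kernel
$P(\mathsf da\,\mathsf db\,|\,c)$ on a product of Borel spaces factors as
$P_2(\mathsf db\,|\,c,a)P_1(\mathsf da\,|\,c)$, where $P_1$ is its first marginal
and $P_2$ is a Borel stochastic kernel~\cite[Corollary~7.27.1]{BS}.

\subsection{General Discrete-Time Stochastic Games}
\begin{definition}
A general discrete-time stochastic game (gDTSG)
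$\D=(X,U,W,X_0,T,Y,h)$ consists of a Borel space $X$ of states, initial states
$X_0\subseteq X$, Borel spaces $U$ and $W$ of inputs for Players~I and~II, a
stochastic kernel $T(\cdot\,|\,x,u,w)$ on $X$, and an output map $h$ from $X$ to a
Borel subset $Y$ of a Euclidean space.
\end{definition}

In round $k$, Player~I (the controller) chooses $u(k)$, and Player~II (the
adversary) answers with $w(k)$. Given everything generated so far, $x(k+1)$ then
has law $T(\cdot\,|\,x(k),u(k),w(k))$. A \emph{strategy of Player~II} draws
$w(k)$, and any memory variables it keeps in a Borel space, from a kernel that
may depend on everything generated earlier. This includes $u(k)$ and the memory
of Player~I. Every control strategy for Player~II in the sense
of~\cite[Definition~2.6]{ZLZC} is of this kind.

\subsection{Deterministic Finite Automata}
A property is a pair $(\mathcal A,H)$, where $H\in\mathbb N$ is a horizon and
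$\mathcal A=(Q,q_0,\Pi,\tau,F)$ is a DFA with states $Q$, initial state $q_0$,
alphabet $\Pi$, transition map $\tau:Q\times\Pi\to Q$, and accepting set $F$.
The DFA reads the outputs through a labelling function $L:Y\to\Pi$. Starting
from $x(0)=x_0$, its run is
\begin{equation}\label{eq:run}
q(0)=\bar q_0:=\tau\big(q_0,L\circ h(x_0)\big),\qquad
q(k+1)=\tau\big(q(k),L\circ h(x(k+1))\big).
\end{equation}
The event that some prefix of the output sequence is accepted by time $H$ is
\[
\Acc:=\{q(k)\in F\text{ for some }k\le H\}.
\]
It is written $\{\exists k\le H,\ y_{\omega k}\models\mathcal A\}$
in~\cite{ZLZC}. The set $F$ need not be absorbing. The DFA may accept good
prefixes or bad ones, which leads to two problems.

\begin{problem}\label{pb:sat}\emph{(Robust Satisfaction)}
Find a controller and a lower bound on $\PP(\Acc)$ that is valid against all
strategies of Player~II.
\end{problem}

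\begin{problem}\label{pb:vio}\emph{(Worst-case Violation)}
Find a controller and an upper bound on $\PP(\Acc)$ that is valid against all
strategies of Player~II.
\end{problem}

\section{Approximate Probabilistic Relations between gDTSGs}\label{sec:relation}

Throughout, $\Dh=(\hat X,\hat U,\hat W,\hat X_0,\hat T,Y,\hat h)$ is a
\emph{finite abstraction}, i.e., a gDTSG with finite $\hat X$, $\hat U$, $\hat W$
and the same output set as $\D$. We fix $\epsilon\ge0$ and $\delta\in[0,1]$.

\begin{definition}\label{def:rel}
\emph{($(\epsilon,\delta)$-Approximate Probabilistic Relation)}
We write $\Dh\preceq_\epsilon^\delta\D$ if there are relations
$\Rel\subseteq X\times\hat X$ and $\Rel_w\subseteq W\times\hat W$, an interface
function $\nu:X\times\hat X\times\hat U\to U$, and a stochastic kernel
$\Lift_T(\cdot\,|\,x,\hat x,\hat u,w)$ on $X\times\hat X$, called the lifting,
with the following properties.
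\begin{itemize}
\item[(R1)] If $(x,\hat x)\in\Rel$, then
$\lVert h(x)-\hat h(\hat x)\rVert\le\epsilon$.
\item[(R2)] If $(x,\hat x)\in\Rel$, $\hat u\in\hat U$, and $w\in W$, then
$\Lift_T(\cdot\,|\,x,\hat x,\hat u,w)$ gives mass at least $1-\delta$ to $\Rel$
and has marginals
\[
T(\cdot\,|\,x,\nu(x,\hat x,\hat u),w)\quad\text{and}\quad
\hat T(\cdot\,|\,\hat x,\hat u,\hat w)
\]
for some $\hat w$ with $(w,\hat w)\in\Rel_w$.
\item[(R3)] Each $x_0\in X_0$ is related by $\Rel$ to some $\hat x_0\in\hat X_0$.
\end{itemize}
\end{definition}

This is~\cite[Definition~3.2]{ZLZC} in the form in which that paper uses it,
with the interface function named and the input $\hat w$ matched to $w$ already
substituted into the lifting. The next assumption is in force throughout
\cite[Section~5]{ZLZC}. We put $\Rel_{\hat x'}:=\{x'\,|\,(x',\hat x')\in\Rel\}$.

\begin{assumption}\label{asp}
For all $(x,\hat x)\in\Rel$, $\hat u\in\hat U$, $w\in W$, and $\hat x'\in\hat X$,
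the measure $\Lift=\Lift_T(\cdot\,|\,x,\hat x,\hat u,w)$ satisfies
\[
\Lift\big(\Rel_{\hat x'}\times\{\hat x'\}\big)\ge
(1-\delta)\,\Lift\big(X\times\{\hat x'\}\big).
\]
\end{assumption}

\begin{remark}
In~\cite[Assumption~5.2]{ZLZC}, the conditional probability of $\Rel$ given
$\hat x'$ is required to be at least $1-\delta$. Multiplying by the probability
of $\hat x'$ gives Assumption~\ref{asp}. Both theorems below are false without
it (cf.\ Section~\ref{sec:example}).
\end{remark}

\section{Controller Synthesis Problem}\label{sec:synthesis}

A \emph{Markov policy} is a sequence $\rho=(\rho_0,\dots,\rho_{H-1})$ of maps
$\rho_k:\hat X\times Q\to\hat U$. As in~\cite[Remark~2.5]{ZLZC}, such policies
are nonrandomized. The idea of the controller and of the proof is as follows.
\begin{itemize}
\item The controller runs a copy of $\Dh$ alongside $\D$, so that related states
move jointly according to the lifting.
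\item We score the play by the abstract value for Player~I when the two states
are related, and by zero when they are not.
\item Until the outcome is decided, the expected score cannot fall. On $\Rel$
this is the Bellman recursion, and off $\Rel$ the score is already zero.
\end{itemize}

To define the controller, factor the lifting through its first marginal.
By~(R2), this gives a stochastic kernel $K$ on $\hat X$ such that, whenever
$(x,\hat x)\in\Rel$,
\begin{equation}\label{eq:factor}
\Lift_T(\mathsf dx'\times\{\hat x'\}\,|\,x,\hat x,\hat u,w)
=K(\hat x'\,|\,x,\hat x,\hat u,w,x')\,
T(\mathsf dx'\,|\,x,\nu(x,\hat x,\hat u),w).
\end{equation}
The values of $\nu$ and $K$ at unrelated pairs $(x,\hat x)$ are arbitrary.

\begin{definition}\label{def:C}
\emph{(Construction of $\Crho$~\cite[Definition~5.1]{ZLZC})}
Given a Markov policy $\rho$ and $\hat x_0\in\hat X_0$, the controller $\Crho$
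sets $\hat x(0)=\hat x_0$ and tracks the run~\eqref{eq:run}. In each round $k<H$,
it
\begin{enumerate}[(i)]
\item computes $\hat u(k)=\rho_k(\hat x(k),q(k))$ and applies
$u(k)=\nu(x(k),\hat x(k),\hat u(k))$;
\item observes $w(k)$ and $x(k+1)$, and then draws $\hat x(k+1)$ from
\[
K\big(\cdot\,|\,x(k),\hat x(k),\hat u(k),w(k),x(k+1)\big).
\]
\end{enumerate}
\end{definition}

Both recursions below use the successors of $q$ that are compatible with an
abstract state $\hat x'$, namely
\[
Q_\epsilon(\hat x',q):=\big\{\tau(q,L\circ h(x'))\ \big|\ x'\in X,\
\lVert h(x')-\hat h(\hat x')\rVert\le\epsilon\big\}.
\]

\subsection{Robust Satisfaction Problem}
Define $\bar V_n^\rho:\hat X\times Q\to[0,1]$, for $0\le n\le H$, by
$\bar V^\rho_n(\hat x,q)=\one_F(q)$ if $n=0$ or $q\in F$. For $q\notin F$ and
$\hat u=\rho_{H-n-1}(\hat x,q)$, let
\begin{equation}\label{eq:Vsat}
\bar V^\rho_{n+1}(\hat x,q)=(1-\delta)\min_{\hat w\in\hat W}
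\sum_{\hat x'\in\hat X}\hat T(\hat x'\,|\,\hat x,\hat u,\hat w)
\min_{q'\in Q_\epsilon(\hat x',q)}\bar V^\rho_n(\hat x',q').
\end{equation}
This is the function $\bar V_n^{\rho,\lambda_*(\rho)}$ of~\cite{ZLZC}, where the
two minimizers are called $\lambda_*(\rho)$ and $\ul q$.

\begin{theorem}[{\cite[Theorem~5.4]{ZLZC}}]\label{thm:sat}
Let $\Dh$ be a finite abstraction with $\Dh\preceq_\epsilon^\delta\D$ satisfying
Assumption~\ref{asp}. Let $(\mathcal A,H)$ be a property, $\rho$ a Markov policy,
and $(x_0,\hat x_0)\in\Rel\cap(X_0\times\hat X_0)$. If Player~I uses $\Crho$, then
for every strategy of Player~II,
\[
\PP(\Acc)\ge\bar V^\rho_H(\hat x_0,\bar q_0).
\]
\end{theorem}

\subsection{Worst-case Violation Problem}
Define $\ul V_n^\rho:\hat X\times Q\to[0,1]$ by
$\ul V^\rho_n(\hat x,q)=\one_F(q)$ if $n=0$ or $q\in F$. For $q\notin F$ and
$\hat u=\rho_{H-n-1}(\hat x,q)$, let
\begin{equation}\label{eq:Vvio}
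\ul V^\rho_{n+1}(\hat x,q)=\delta+(1-\delta)\max_{\hat w\in\hat W}
\sum_{\hat x'\in\hat X}\hat T(\hat x'\,|\,\hat x,\hat u,\hat w)
\max_{q'\in Q_\epsilon(\hat x',q)}\ul V^\rho_n(\hat x',q').
\end{equation}
This is the function $\ul V_n^{\rho,\lambda^*(\rho)}$ of~\cite{ZLZC}.

\begin{theorem}[{\cite[Theorem~5.10]{ZLZC}}]\label{thm:vio}
Under the hypotheses of Theorem~\ref{thm:sat}, if Player~I uses $\Crho$, then for
every strategy of Player~II,
\[
\PP(\Acc)\le\ul V^\rho_H(\hat x_0,\bar q_0).
\]
\end{theorem}

Theorems~\ref{thm:sat} and~\ref{thm:vio} are proved together in
Appendix~\ref{app}. Since $\rho$ is arbitrary, it can be chosen backwards in time
so that $\hat u$ maximizes~\eqref{eq:Vsat} or minimizes~\eqref{eq:Vvio}. This
gives the solutions of Problems~\ref{pb:sat} and~\ref{pb:vio}
in~\cite[Corollaries~5.6 and~5.12]{ZLZC}.

\section{Case Study and Comparison}\label{sec:case}
The proof does not depend on this section.

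\subsection{A Two-state Example}\label{sec:example}
Let $X=X_0=Y=\{0,1\}$, $U=\{0\}$, and $W=[0,1]$. From either state, $\D$ moves to
$1$ with probability $p(w)$ and to $0$ otherwise, where $p:W\to[0,\frac12]$ is
Borel. Put $p_*:=\inf_w p(w)$. The abstraction has the same states and initial
states, has one input for each player, and moves by a fair coin. The maps $h$,
$\hat h$, and $L$ are the identity.

Take $\epsilon=0$, $\delta\in(0,\frac12]$, $\Rel_w=W\times\hat W$, and let $\Rel$
be equality. The lifting puts masses $p(w)$, $\frac12-p(w)$, and $\frac12$ on
$(x',\hat x')=(1,1)$, $(0,1)$, and $(0,0)$, respectively. These data satisfy
Definition~\ref{def:rel} exactly when $p_*\ge\frac12-\delta$, and
Assumption~\ref{asp} exactly when $p_*\ge\frac{1-\delta}2$. Now let $H=1$.
\begin{itemize}
\item If $x_0=0$ and $\mathcal A$ accepts the words containing $1$, then
$\bar V^\rho_1(\hat x_0,\bar q_0)=\frac{1-\delta}2$. The infimum of $\PP(\Acc)$
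over the strategies of Player~II is $p_*$.
\item If $x_0=1$ and $\mathcal A$ accepts the words containing $0$, then
$\ul V^\rho_1(\hat x_0,\bar q_0)=\frac{1+\delta}2$. The supremum of $\PP(\Acc)$
is $1-p_*$.
\end{itemize}
Thus both bounds are attained for $p\equiv\frac{1-\delta}2$. For
$p\equiv\frac12-\delta$, the relation holds and both bounds fail, so
Assumption~\ref{asp} cannot be dropped. Finally, take $p(0)=\frac12$ and
$p(w)=\frac{1-\delta+\delta w}2$ for $w>0$. All hypotheses hold, but $p(w)>p_*$
for every $w$, so Player~II has no worst-case strategy.

\subsection{Comparison with the Original Proof}
The proof in~\cite[Appendix~B]{ZLZC} has four parts.
\begin{enumerate}[(i)]
\item It forms the product of a coupled game with $\mathcal A$ and expresses the
acceptance probability by a second value recursion, over
$X\times\hat X\times Q$. We never compute this probability, so the recursion and
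the product are not needed.
\item It selects worst-case deterministic Markov adversaries in the product and
compares them with randomized and then with general ones (Lemmas~B.1, B.4,
and~B.8). This step is delicate: the extrema need not be attained, as the example
shows, and replacing a history-dependent adversary by a Markov one takes an
argument. We condition on the adversary's move after it is made, so neither
issue arises.
\item It transfers strategies from the product to the coupled game and from
there to $\D$ (Definitions~B.3 and~B.5). We stay on the one probability space
that appears in the theorems.
\item It compares the abstract and the coupled value functions by one induction
for each theorem (Lemmas~B.2 and~B.7). From these we keep only the one-step
estimate and the passage to $1-\ul V$, and we prove the estimate once,
in~\eqref{eq:chain}.
\end{enumerate}

\section{Conclusions}\label{sec:conclusion}
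Under the hypotheses of~\cite{ZLZC}, both of its finite-horizon refinement
guarantees follow from one stopped submartingale. Each ingredient of the Bellman
operator accounts for one inequality in the proof. The extremum over $q'$ covers
the output error, the factor $1-\delta$ covers failure of the relation, and the
extremum over $\hat w$ covers the adversary.

\appendix

\section{Proof of Statements: Section~\ref{sec:synthesis}}\label{app}

{\bf Proof of Theorems~\ref{thm:sat} and~\ref{thm:vio}:}
For Theorem~\ref{thm:sat}, put $v_k:=\bar V^\rho_{H-k}$ and $g:=\one_F$. For
Theorem~\ref{thm:vio}, put $v_k:=1-\ul V^\rho_{H-k}$ and $g:=1-\one_F$.
Subtracting~\eqref{eq:Vvio} from $1$ turns it into the recursion~\eqref{eq:Vsat}.
Hence, in both cases, $0\le v_k\le1$, we have $v_k(\hat x,q)=g(q)$ if $q\in F$ or
$k=H$, and otherwise
\begin{equation}\label{eq:v}
v_k(\hat x,q)=(1-\delta)\min_{\hat w\in\hat W}\sum_{\hat x'\in\hat X}
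m_k(\hat x',q)\,\hat T(\hat x'\,|\,\hat x,\rho_k(\hat x,q),\hat w),
\end{equation}
where $m_k(\hat x',q):=\min_{q'\in Q_\epsilon(\hat x',q)}v_{k+1}(\hat x',q')\ge0$.

Fix any strategy of Player~II, and define
\[
Z_k:=\one_{\Rel}\big(x(k),\hat x(k)\big)\,v_k\big(\hat x(k),q(k)\big),\qquad
t:=\min\{k\,|\,q(k)\in F\text{ or }k=H\}.
\]
For $k<H$, let $\mathcal F_k$ be generated by all variables drawn before
$x(k+1)$, including $w(k)$. We claim that, almost surely,
\begin{equation}\label{eq:sub}
\EE[Z_{k+1}\,|\,\mathcal F_k]\ge Z_k\qquad\text{on }\{t>k\}.
\end{equation}
If $(x(k),\hat x(k))\notin\Rel$, this holds because $Z_k=0\le Z_{k+1}$. Otherwise,
by Definition~\ref{def:C} and~\eqref{eq:factor}, the pair
$(x(k+1),\hat x(k+1))$ has conditional law
$\Lift:=\Lift_T(\cdot\,|\,x(k),\hat x(k),\hat u(k),w(k))$ given $\mathcal F_k$.
Whenever this pair lies in $\Rel$, (R1) and~\eqref{eq:run} give
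$q(k+1)\in Q_\epsilon(\hat x(k+1),q(k))$, so that
$Z_{k+1}\ge m_k(\hat x(k+1),q(k))$. Therefore, with $\hat w$ as in~(R2),
\begin{equation}\label{eq:chain}
\begin{aligned}
\EE[Z_{k+1}\,|\,\mathcal F_k]
&\ge\sum_{\hat x'\in\hat X}m_k(\hat x',q(k))\,
\Lift\big(\Rel_{\hat x'}\times\{\hat x'\}\big)\\
&\ge(1-\delta)\sum_{\hat x'\in\hat X}m_k(\hat x',q(k))\,
\hat T(\hat x'\,|\,\hat x(k),\hat u(k),\hat w)\ \ge\ Z_k.
\end{aligned}
\end{equation}
The second inequality is Assumption~\ref{asp}. The third is~\eqref{eq:v}, which
applies because $q(k)\notin F$ on $\{t>k\}$. This proves~\eqref{eq:sub}.

By the definition of $t$, we have $Z_t\le v_t(\hat x(t),q(t))=g(q(t))$. Since
$\{t>k\}\in\mathcal F_k$ and $(x_0,\hat x_0)\in\Rel$, it follows
from~\eqref{eq:sub} that
\[
\EE\big[g(q(t))\big]\ \ge\ \EE[Z_t]
=Z_0+\sum_{k=0}^{H-1}\EE\big[\one_{\{t>k\}}(Z_{k+1}-Z_k)\big]
\ \ge\ Z_0=v_0(\hat x_0,\bar q_0).
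\]
Finally, $\Acc=\{q(t)\in F\}$. The last display thus reads
$\PP(\Acc)\ge\bar V^\rho_H(\hat x_0,\bar q_0)$ in the first case, and
$1-\PP(\Acc)\ge1-\ul V^\rho_H(\hat x_0,\bar q_0)$ in the second.
\hfill$\blacksquare$

\end{document}
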